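# Trace Class or Gaussian: The Infinite-Resolution Limit of Neural Operator Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models on function spaces often use a trace class prior and parameterize the score by a Fourier neural operator (FNO), so that one set of weights can be run at every resolution. With the exact score, the trace class condition is known to be dispensable. This paper shows that the architecture enforces it. We fix an FNO and a sampler with finitely many steps, and let the resolution tend to infinity. For a stationary trace class prior, the samples converge for all weights, and open sets of weights approximate any stationary distribution up to the noise added in the last step. For a bounded stationary prior of infinite trace, the centered samples become Gaussian for Lebesgue-almost all weights, whatever the depth, width and Fourier cutoff. If this prior is also compact, the score network degenerates to a Fourier multiplier. With standard Gaussian pixel noise, every Fourier coefficient of the sample becomes deterministic.

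## 1. Introduction

Hagemann, Mildenberger, Ruthotto, Steidl and Yang [6] train a score-based diffusion model on coarse images and run it on finer grids. Their method has two ingredients: a Gaussian prior with trace class covariance $Q$, and an FNO [12] as score network. The first is motivated by the fact that the noise does not otherwise belong to $L^2$.

This argument does not show that trace class noise is needed. White noise is trace class on a larger Hilbert space, and with the exact score it gives a well-posed model for data that are bounded in $L^2$ [15]; see also [4]. Nevertheless, the standard Gaussian prior transfers poorly to finer grids in the experiments of [6].

We therefore ask: *what does an FNO diffusion model generate at high resolution when its prior is not trace class?* The answer is that it generates a Gaussian field. The activations act on pixel values, and the variance of a pixel of the noise is the trace of its covariance. When this trace diverges, the large-scale content of an image is a small perturbation of the input to each neuron, and the network responds to it linearly.

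**Contributions and main results.** Theorem 3.1 shows that $\operatorname{tr}Q<\infty$ is the exact threshold between universal and Gaussian behavior. It covers the usual activations, including ReLU, GELU and tanh. Theorem 3.2 allows any resolution-dependent normalization of the noise. There the relevant quantity is the effective rank $\operatorname{tr}Q_N/\|Q_N\|$ of the prior at resolution $N$. Corollary 4.1 shows that, for a compact prior of infinite trace, the network is asymptotically no better than a linear denoiser.

The linearization can fail if a neuron sits exactly at its kink, and Example 4.2 shows that a null set of weights must be excluded. The main difficulty is to prove that this set is null. A ReLU network can be constant on whole intervals of pixel values, and since all sampling steps share their weights, these constants depend on the weights through all earlier steps. We remove this feedback by analytic continuation (Proposition 3.4).

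**Related work.** Function space diffusion models were developed in [6, 13, 15]. Their well-posedness theory and the noise design principles of [4] concern the exact score or approximations of it that are assumed to be accurate. They do not describe a fixed network driven by noise of infinite trace.

Convergence of neural operators under grid refinement is known for continuous inputs [9], with rates for inputs in $H^s$, $s>d/2$ [11]. Trace class noise need not have either property. Universality with very few Fourier modes appears in [10], and the universality statement in Theorem 3.1 is an elementary result of the same kind. Limits of zero-shot super-resolution in operator learning are studied in [16, 17].

Our negative result resembles the triviality theorems for stochastic PDEs with rough noise [1, 7]. Its proof uses three known tools: coupling to a mean-field model [18], Hermite expansions of functionals of Gaussian fields [2, 5], and the second order Poincaré inequality [3, 14]. Unlike in infinite-width Gaussian limits, the network here is fixed and deterministic.

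Section 2 introduces the discrete model. Section 3 determines its limit, and Section 4 draws consequences for multilevel learning. Section 5 discusses limitations. Two proofs are deferred to Appendix A.

## 2. Finite-dimensional Neural Operator Diffusion Models

### 2.1. Priors, network and sampler

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $G_N=(N^{-1}\mathbb Z/\mathbb Z)^d$. Let $H_N$ be the space of real functions on $G_N$, with
$$
\|u\|_N^2=N^{-d}\sum_{x\in G_N}|u(x)|^2,\qquad \hat u(k)=N^{-d}\sum_{x\in G_N}u(x)\overline{e_k(x)},\qquad e_k(x)=e^{2\pi i k\cdot x}.
$$
Frequencies are taken modulo $N$ and represented in $I_N=\mathbb Z^d\cap(-N/2,N/2]^d$. Piecewise constant extension embeds $H_N$ isometrically into $L^2=L^2(\mathbb T^d)$.

A *prior* at resolution $N$ is a nonzero operator $Q_Ne_k=\lambda_k^Ne_k$ with $\lambda_k^N=\lambda_{-k}^N\ge0$. We set
$$
s_N^2=\operatorname{tr}Q_N,\qquad \varepsilon_N^2=\|Q_N\|=\max_k\lambda^N_k,\qquad r_N=s_N^2/\varepsilon_N^2 .
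$$
For $Z\sim\mathcal N(0,Q_N)$ we have $\mathbb E Z(x)^2=s_N^2$ and $\mathbb E|\hat Z(k)|^2=\lambda_k^N$.

**Definition 2.1.** Let $Qe_k=\lambda_ke_k$ be a nonzero bounded operator on $L^2$ with $\lambda_k=\lambda_{-k}\ge0$. We call $(Q_N)$ a *discretization* of $Q$ if $\lambda_k^N\to\lambda_k$ for every $k$, and if $\lambda_k^N\le C\lambda_k$ for all $N$ and $k\in I_N$.

This includes Fourier truncations and the five-point discretization of $(I-\Delta)^{-\alpha}$. The standard Gaussian prior, with independent pixels of variance one, has $\lambda_k^N=N^{-d}$ and is covered separately by Theorem 3.2.

Fix a width $n$, a depth $L\ge1$ and a set of modes $\Lambda=\{|k|_\infty\le k_{\max}\}$, with $1\le k_{\max}<N/2$. The FNO consists of a pointwise lifting layer, $L$ Fourier layers and an affine projection:
$$
\begin{aligned}
z_0&=wu+tw'+b_0, \qquad v_l=\sigma(z_l)\quad(0\le l\le L),\\
z_l&=W_lv_{l-1}+b_l+\sum_{k\in\Lambda}K_l(k)\hat v_{l-1}(k)e_k\quad(1\le l\le L),\\
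F_\theta(t,u)&=A^\intercal v_L+b .
\end{aligned}\tag{2.1}
$$
Here $w,w',b_l,A\in\mathbb R^n$, $b\in\mathbb R$, $W_l\in\mathbb R^{n\times n}$ and $K_l(k)=\overline{K_l(-k)}\in\mathbb C^{n\times n}$. Together they form the weight vector $\theta$.

**Assumption 2.2.** The activation $\sigma$ is Lipschitz and not affine. It is $C^1$ outside a finite set, on which we put $\sigma'=0$. The limits $\kappa_\pm=\lim_{z\to\pm\infty}\sigma'(z)$ exist.

This holds for ReLU, leaky ReLU, GELU, SiLU, softplus and tanh, and is assumed throughout.

Let $Z_0,\dots,Z_M\sim\mathcal N(0,Q_N)$ be independent. The sampler is
$$
Y_0=\tau_0Z_0,\qquad Y_{m+1}=a_mY_m+h_mF_\theta(t_m,Y_m)+\tau_{m+1}Z_{m+1}\quad(0\le m<M),\tag{2.2}
$$
with output $Y^N=Y_M$. The coefficients are real and independent of $N$. The times $t_m$ are distinct, $h_m\neq0$, $\tau_0,\dots,\tau_{M-1}>0$ and $\tau_M\ge0$. The Euler–Maruyama sampler of [6] has this form.

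We write $z_{m,l}$ and $v_{m,l}$ for the layers evaluated at step $m$. These fields and the $Y_m$ are the *nodes* of the sampler.

### 2.2. Motivation: a single neuron

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{M+1}$, with coordinates $\omega_0,\dots,\omega_M$, and write $\gamma(\psi)=\int\psi\,d\gamma$. At every pixel,
$$
\omega^N(x)=s_N^{-1}\big(Z_0(x),\dots,Z_M(x)\big)
$$
has law $\gamma$. For $\psi\in L^2(\gamma;\mathbb C)$ define
$$
\Xi_N(\psi,k)=\sqrt{r_N}\,N^{-d}\sum_{x\in G_N}\big(\psi(\omega^N(x))-\gamma(\psi)\big)\overline{e_k(x)} .
$$

**Lemma 2.3.** The variable $\Xi_N(\psi,k)$ is centered and satisfies
$$
\mathbb E|\Xi_N(\psi,k)|^2\le\operatorname{Var}_\gamma\psi,\tag{2.3}
$$
$$
\mathbb E\Big|\Xi_N(\psi,k)-\varepsilon_N^{-1}\sum_{m=0}^M\gamma(\omega_m\psi)\hat Z_m(k)\Big|^2\le\frac{\operatorname{tr}(Q_N^2)}{\|Q_N\|\operatorname{tr}Q_N}\operatorname{Var}_\gamma\psi.\tag{2.4}
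$$

*Proof.* The numbers $p_k=\lambda_k^N/s_N^2$ form a probability vector, and each component of $\omega^N$ has correlation function $\rho=\sum_kp_ke_k$. Let $\psi_q$ be the projection of $\psi$ onto the Hermite polynomials of degree $q$. By Mehler's formula, the covariance of $\psi(\omega^N(x))$ and $\psi(\omega^N(y))$ is $\sum_{q\ge1}\|\psi_q\|^2\rho(x-y)^q$. Hence
$$
\mathbb E|\Xi_N(\psi,k)|^2=r_N\sum_{q\ge1}\|\psi_q\|^2\,p^{*q}(k),
$$
with convolution modulo $N$. Since $p^{*q}\le\max p=1/r_N$, we obtain (2.3). For $q\ge2$ we also have $p^{*q}\le\sum_kp_k^2$. Applying the identity to $\psi-\psi_1$ gives (2.4). $\square$

Suppose that $(Q_N)$ discretizes a compact $Q$ of infinite trace. Then $s_N\to\infty$ by Fatou's lemma. For each $\delta>0$, only finitely many $\lambda_k$ exceed $\delta$, so $\operatorname{tr}(Q_N^2)\le C_\delta+C\delta\operatorname{tr}Q_N$. Therefore
$$
\operatorname{tr}(Q_N^2)/\operatorname{tr}Q_N\to0.\tag{2.5}
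$$
By (2.4), each nonconstant Fourier coefficient of $\max(Z_0,0)$ approaches that of $Z_0/2$. A single ReLU thus turns into multiplication by $1/2$. We next prove the analogous statement for the entire sampler.

## 3. The Infinite-Resolution Limit

We call random fields $X^N\in H_N$ *asymptotically Gaussian* if, for every finite $J\subset\mathbb Z^d$, the laws of $(\hat X^N(k))_{k\in J}$ are tight and all their limit points are Gaussian, possibly degenerate. By stationarity, $\mathbb EY^N$ is a constant image. We write $W_2(\cdot,\cdot)$ for the Wasserstein-2 distance on $L^2$.

**Theorem 3.1 (Trace class dichotomy).** Let $(Q_N)$ be a discretization of $Q$, and let $\mu$ be a probability measure on $L^2$ with finite second moment.

(i) *Let $\operatorname{tr}Q<\infty$.* For every $\theta$, the laws of $Y^N$ converge in $W_2$ to the law of an $L^2$-valued random variable $Y$. Suppose also that $\lambda_k>0$ for $|k|=1$ and that $\mu$ is translation invariant. Then for every $\delta>0$ there are a width and a nonempty open set of weights for which
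$$
W_2\big(\mathbb P_Y,\ \mu*\mathcal N(0,\tau_M^2Q)\big)<\delta .
$$

(ii) *Let $\operatorname{tr}Q=\infty$.* For every width and all $\theta$ outside a Lebesgue null set that does not depend on the prior, $Y^N-\mathbb EY^N$ is asymptotically Gaussian, and
$$
\liminf_{N\to\infty}W_2(\mathbb P_{Y^N},\mu)\ \ge\ \inf_{\nu\text{ Gaussian}}W_2(\nu,\mu).\tag{3.1}
$$
If moreover $Q$ is compact, there are numbers $\beta_m(k)$, independent of the prior, such that
$$
\hat Y^N(k)-\mathbb E\hat Y^N(k)-\sum_{m=0}^M\beta_m(k)\hat Z_m(k)\to0\quad\text{in probability}.\tag{3.2}
$$
For $k\notin\Lambda$, these numbers do not depend on $k$.

The right-hand side of (3.1) is positive whenever $\mu$ is not Gaussian. It does not depend on the size of the network or the number of steps.

**Theorem 3.2 (Arbitrary normalizations).** Let $(Q_N)$ be any sequence of priors. Then
$$
\operatorname{Var}\hat Y^N(k)\le C\,\|Q_N\|\qquad\text{for all }k\text{ and }N,\tag{3.3}
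$$
where $C$ is uniform over bounded sets of weights. If $\sigma\in C^1$ and $r_N\to\infty$, then $\varepsilon_N^{-1}(Y^N-\mathbb EY^N)$ is asymptotically Gaussian for almost every $\theta$. If in addition $\varepsilon_N\to0$, this holds for every $\theta$.

The bound (3.3) also follows from the Gaussian Poincaré inequality. Theorem 3.1(i) is proved in Appendix A.2. The rest of this section proves the other claims.

### 3.1. The one-pixel model

For $s>0$, make two replacements in (2.1) and (2.2):

- replace $Z_m$ by $s\omega_m$;
- replace the sum over $\Lambda$ by the constant $K_l(0)\gamma(v_{l-1})$.

Each node $V$ then becomes a deterministic function $V^s$ on $\mathbb R^{M+1}$. It is a composition of Lipschitz maps applied to $s\omega$, so
$$
\operatorname{Lip}(s^{-1}V^s)\le C\qquad\text{for all }s>0 .\tag{3.4}
$$

Let $\sigma_\infty(z)=\kappa_+z$ for $z\ge0$ and $\sigma_\infty(z)=\kappa_-z$ for $z<0$. Define $V^\infty$ as the one-pixel model with $s=1$, activation $\sigma_\infty$, and $w'$, $b$ and all $b_l$ set to zero. Since $\sigma(sz)/s\to\sigma_\infty(z)$ locally uniformly, induction over the nodes and dominated convergence give
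$$
s^{-1}V^s\to V^\infty\quad\text{pointwise and in }L^2(\gamma)\text{ as }s\to\infty.\tag{3.5}
$$

**Definition 3.3.** The weights $\theta$ are *regular* if the following holds for all $m$ and $l$. If $l=0$, or if $v^\infty_{m,l-1}$ is not $\gamma$-almost everywhere zero, then every component of $z^\infty_{m,l}$ is nonzero $\gamma$-almost everywhere.

This condition does not involve the prior.

**Proposition 3.4 (Genericity).** Lebesgue-almost every $\theta$ is regular.

The proof is in Appendix A.1.

### 3.2. Linearization of the sampler

**Proposition 3.5.** Let $r_N\to\infty$, and assume that either

(a) $s_N\to\infty$ and $\theta$ is regular, or

(b) $\varepsilon_N\to0$ and $\sigma\in C^1$.

Then for each $k\in\mathbb Z^d$ there are deterministic functions $\psi_k^N$, with Lipschitz constants bounded in $N$, such that
$$
\varepsilon_N^{-1}\big(\hat Y^N(k)-\mathbb E\hat Y^N(k)\big)-\Xi_N(\psi_k^N,k)\to0\quad\text{in probability}.
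$$
In case (a), $\psi_k^N$ converges in $L^2(\gamma)$ to a function $\psi_k$ that does not depend on the priors, and $\psi_k=Y_M^\infty$ for $k\notin\Lambda$.

*Proof.* We drop the index $N$ from $s,\varepsilon,r$. We write $o_P(1)$ for a number or field whose modulus or $\|\cdot\|_N$-norm tends to zero in probability.

1\. First, we compare the sampler with the one-pixel model. For every node put
$$
\bar V=V^s\circ\omega^N,\qquad D_V=\varepsilon^{-1}(V-\bar V).
$$
Define $\xi_{m,l}(k)=\Xi_N(s^{-1}v^s_{m,l},k)$ componentwise. The $k$-th Fourier coefficient of $\bar v_{m,l}-\gamma(v^s_{m,l})$ is $\varepsilon\,\xi_{m,l}(k)$. Subtracting the two recursions therefore gives $D_{Y_0}=0$ and
$$
\begin{aligned}
D_{z_{m,0}}&=wD_{Y_m},\qquad D_{Y_{m+1}}=a_mD_{Y_m}+h_mA^\intercal D_{v_{m,L}},\\
D_{z_{m,l}}&=W_lD_{v_{m,l-1}}+\sum_{k\in\Lambda}K_l(k)\big(\xi_{m,l-1}(k)+\hat D_{v_{m,l-1}}(k)\big)e_k,\\
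D_{v_{m,l}}&=\varepsilon^{-1}\big(\sigma(\bar z_{m,l}+\varepsilon D_{z_{m,l}})-\sigma(\bar z_{m,l})\big).
\end{aligned}\tag{3.6}
$$
By (2.3) and (3.4), $\mathbb E|\xi_{m,l}(k)|^2\le C$. Since $\sigma$ is Lipschitz, induction gives $\mathbb E\|D_V\|_N^2\le C$ for every node. Moreover,
$$
\varepsilon^{-1}\big(\hat Y^N(k)-\delta_{k0}\gamma(Y_M^s)\big)=\Xi_N(s^{-1}Y_M^s,k)+\hat D_{Y_M}(k).\tag{3.7}
$$
This step uses no hypothesis on the priors or the weights, so it also proves (3.3).

2\. Next, we describe the form of the fields $D_V$. Let $j$ run over all triples of step, layer and channel, and write $v_j,\xi_j$ for the corresponding scalar components. Call a real field *linear* if it equals $D^*+o_P(1)$, where
$$
D^*(x)=\sum_{k\in\Lambda}\sum_jg^N_{j,k}(\omega^N(x))\,\xi_j(k)\,e_k(x).
$$
Here the $g^N_{j,k}=\overline{g^N_{j,-k}}$ are deterministic Borel functions, bounded uniformly in $N$. In case (a) we also require that they converge $\gamma$-almost everywhere to limits independent of the priors. The random variables $\|D^*\|_\infty$ are tight.

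We claim that every component of every $D_V$ is linear, and argue by induction along (3.6). Linear combinations of linear fields are linear. For fixed $k,k'$ and large $N$, the $k$-th Fourier coefficient of $g(\omega^N)e_{k'}$ is
$$
\delta_{kk'}\gamma(g)+r^{-1/2}\Xi_N(g,k-k').
$$
Since $r\to\infty$, (2.3) shows that a linear field $D$ satisfies
$$
\hat D(k)=\mathbf 1_\Lambda(k)\sum_j\gamma(g^N_{j,k})\,\xi_j(k)+o_P(1).\tag{3.8}
$$
Thus the sum over $\Lambda$ in (3.6) is linear as well. It remains to treat the activations.

3\. Consider a neuron $v=\sigma(z)$ for which $D_z=D^*+o_P(1)$ is linear. For $R>0$ put
$$
\operatorname{osc}_R(y)=\sup_{|y'-y|\le R\varepsilon}|\sigma'(y')-\sigma'(y)| .
$$
On the event $\|D^*\|_\infty\le R$, we have pointwise
$$
|D_v-\sigma'(\bar z)D^*|\le\operatorname{Lip}(\sigma)\,|D_z-D^*|+R\operatorname{osc}_R(\bar z).
$$
Also $\mathbb E\|\operatorname{osc}_R(\bar z)\|_N^2=\gamma(\operatorname{osc}_R(z^s)^2)$. If this tends to zero for every $R$, then
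$$
D_v=\sigma'(\bar z)D^*+o_P(1).\tag{3.9}
$$

In case (b), $\sigma'$ is uniformly continuous, because it is continuous with limits at $\pm\infty$. Hence (3.9) holds and $D_v$ is linear.

In case (a), suppose first that $z^\infty\ne0$ almost everywhere. We have $z^s/s\to z^\infty$, $s\to\infty$ and $\varepsilon/s\to0$. So, for almost every $\omega$, the interval $[z^s-R\varepsilon,z^s+R\varepsilon]$ escapes to $+\infty$ or $-\infty$. Bounded convergence gives (3.9). Furthermore $\sigma'(z^s)\to\kappa_{\operatorname{sign}z^\infty}$ almost everywhere, so $D_v$ is linear.

4\. In case (a), it remains to handle layers that vanish in the limit. By regularity, step 3 applies to all layers of sampling step $m$ up to and including the first layer $l_0$, if there is one, with $v^\infty_{m,l_0}=0$ almost everywhere.

For each neuron of that layer, $\sigma_\infty(z^\infty)=0$ and $z^\infty\neq0$ force $\kappa_{\operatorname{sign}z^\infty}=0$. Thus (3.9) gives $D_{v_{m,l_0}}=o_P(1)$. The limit model has no biases, so $v^\infty_{m,l}=0$ for all $l\ge l_0$. By (2.3) and (3.5), $\xi_{m,l}(k)=o_P(1)$ for these $l$.

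Now (3.6) and the Lipschitz bound for $\sigma$ show that $D_{z_{m,l}}$ and $D_{v_{m,l}}$ are $o_P(1)$ for all $l>l_0$. They are linear with zero coefficients, and the claim is proved.

5\. Finally, let $g^N_{j,k}$ be the coefficients of $D_{Y_M}$, and set
$$
\psi_k^N=s^{-1}Y_M^s+\mathbf 1_\Lambda(k)\sum_j\gamma(g^N_{j,k})\,s^{-1}v_j^s .
$$
By (3.8), the right-hand side of (3.7) equals $\Xi_N(\psi_k^N,k)+o_P(1)$. The error is bounded in mean square by step 1, so its expectation tends to zero. We may therefore center at $\mathbb E\hat Y^N(k)$. The stated properties of $\psi_k^N$ follow from (3.4) and (3.5). $\square$

### 3.3. The Gaussian limit

We use the following case of [3, Theorem 2.2]. Let $S$ be a nonconstant centered $C^2$ function of a standard Gaussian vector, with $|\nabla S|\le C_1$ and $\|\nabla^2S\|_{\rm op}\le C_2$ everywhere. Then
$$
d_{\rm TV}\big(S,\mathcal N(0,\operatorname{Var}S)\big)\le2\sqrt5\,C_1C_2/\operatorname{Var}S .\tag{3.10}
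$$

**Lemma 3.6.** Let $r_N\to\infty$, let $J$ be finite, and let the functions $\psi_k^N$, $k\in J$, have uniformly bounded Lipschitz constants. Then the vectors $(\Xi_N(\psi_k^N,k))_{k\in J}$ are tight, and all their limit points are Gaussian.

*Proof.* Tightness follows from (2.3). It suffices to treat real linear functionals of the vector. After absorbing their coefficients into $\psi_k^N$, these have the form $S=\operatorname{Re}\sum_k\Xi_N(\psi_k^N,k)$.

Mollify each $\psi_k^N$ at scale $\delta=r_N^{-1/4}$. By (2.3), this changes $S$ by at most $C\delta$ in root mean square. After mollification,
$$
S=\sqrt{r_N}\,\Phi(\omega^N)+\text{const},\qquad \Phi(\omega)=N^{-d}\sum_x\Psi(x,\omega(x)).
$$
The first and second derivatives of $\Psi(x,\cdot)$ are bounded by $C$ and $C/\delta$. The gradient and Hessian of $\Phi$ on the Euclidean space $H_N^{M+1}$ obey the same bounds.

The field $\omega^N$ is obtained by applying $s_N^{-1}Q_N^{1/2}$ to each component of a standard Gaussian vector in this space. This operator has norm $r_N^{-1/2}$. Hence (3.10) applies with $C_1=C$ and $C_2=Cr_N^{-1/4}$.

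Pass to a subsequence along which $\operatorname{Var}S$ converges. If the limit is positive, (3.10) gives a Gaussian limit law. If it is zero, then $S\to0$. $\square$

*Proof of Theorem 3.1(ii).* Let $\theta$ be regular. We have $s_N\to\infty$, while $\varepsilon_N$ is bounded above and away from zero. Proposition 3.5(a) and Lemma 3.6 show that $Y^N-\mathbb EY^N$ is asymptotically Gaussian. For compact $Q$, (2.4) and (2.5) give (3.2) with $\beta_m(k)=\gamma(\omega_m\psi_k)$.

For (3.1), take a subsequence attaining the lower limit, which we may assume to be finite. Then $\mathbb E\|Y^N\|^2$ is bounded, and so are the means. Along a diagonal subsequence, all Fourier coefficients converge jointly in law to a Gaussian family. Piecewise constant extension only multiplies each coefficient by a factor tending to one.

By Fatou's lemma the limiting family has summable second moments, so it defines a Gaussian measure $\nu$ on $L^2$. Lower semicontinuity of $W_2$ bounds the left-hand side of (3.1) from below by the distance between the projections of $\nu$ and $\mu$ onto any finite set of modes. Letting this set increase to $\mathbb Z^d$ proves (3.1). $\square$

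*Proof of Theorem 3.2.* The bound (3.3) was obtained in step 1 of the proof of Proposition 3.5. If $\varepsilon_N\to0$, combine Proposition 3.5(b) with Lemma 3.6. In general, every subsequence has a further subsequence on which $s_N$ either tends to infinity or stays bounded. In the first case, (a) applies to all regular $\theta$. In the second, $\varepsilon_N=s_N/\sqrt{r_N}\to0$ and (b) applies. $\square$

## 4. Consequences for Multilevel Learning

### 4.1. The score network on fine grids

Multilevel training relies on a network remaining a good denoiser when it is evaluated on finer grids. For $u\in L^2$, let $u^N\in H_N$ denote its Fourier truncation to $|k|_\infty<N/2$.

**Corollary 4.1.** Let $(Q_N)$ discretize a compact injective $Q$ with $\operatorname{tr}Q=\infty$, and let $Z\sim\mathcal N(0,Q_N)$. For almost every $\theta$ there are numbers $\beta(k)$ such that, for all $t$, $\tau>0$, $u\in L^2$ and $k\ne0$,
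$$
\big[F_\theta(t,u^N+\tau Z)\big]^\wedge(k)-\beta(k)\big(\hat u(k)+\tau\hat Z(k)\big)\to0\quad\text{in probability}.
$$

*Proof.* For $u=0$, apply (3.2) with $M=1$, $a_0=0$, $h_0=1$, $\tau_0=\tau$ and $\tau_1=0$. The limit model does not contain $t$ and is positively homogeneous in $\tau$. So neither regularity nor $\beta(k)=\beta_0(k)/\tau$ depends on $(t,\tau)$.

If $u$ is a trigonometric polynomial, the density of $u^N+\tau Z$ with respect to the law of $\tau Z$ has second moment $\exp(\tau^{-2}\sum_k|\hat u(k)|^2/\lambda_k^N)$ for large $N$. This is bounded, so convergence in probability carries over by the Cauchy–Schwarz inequality. General $u$ follow by approximation, since $F_\theta(t,\cdot)$ is Lipschitz on $H_N$ uniformly in $N$. $\square$

Conditioning on the clean image and using Fatou's lemma, we see that in each nonconstant mode the limiting denoising loss is at least that of the best Fourier multiplier. On these modes the network even loses its dependence on time.

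### 4.2. Prior distributions

- *Bessel priors* $(I-\Delta)^{-\alpha}$ give universal limits for $\alpha>d/2$ and generically Gaussian limits for $0<\alpha\le d/2$. For images, the exponent $1.1$ used in [6] lies just above the threshold, while the exponent $1$ fails.
- *Consistently scaled white noise*, $Q=I$, gives generically Gaussian limits, although the corresponding exact-score model is well posed for bounded data [15].
- *The standard Gaussian prior* has $\|Q_N\|=N^{-d}$. By (3.3), each Fourier coefficient of the sample has variance $O(N^{-d})$. This remains true if the network is retrained at each resolution with bounded weights. It is consistent with the reduced diversity reported for this prior in [6].

**Example 4.2.** The null set in Theorem 3.1(ii) cannot be removed. Take ReLU, $n=2$, $L=1$, $w=(1,-1)^\intercal$ and $A=(1,0)^\intercal$. Let the first row of $K_1(0)$ be $(1,-1)$, and set all other weights to zero. Since $\sigma(u)-\sigma(-u)=u$, we get $F_\theta(t,u)=\max(\hat u(0),0)$. With $M=1$, $\tau_1=0$ and $\lambda_0>0$, the limit of $\hat Y^N(0)$ is not Gaussian.

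## 5. Discussion and Future Work

For the architecture (2.1), the trace class condition decides whether a set of weights of positive measure can generate non-Gaussian images in the limit. The negative result applies almost surely to any training procedure whose final weights have a Lebesgue density. Example 4.2 shows how to avoid it: one must build in an exact low-pass filter ahead of the nonlinearity.

Our results are asymptotic and give no rate for the Gaussian limit, so they do not predict the resolution at which it becomes visible. We have kept the number of sampling steps fixed and considered stationary priors without positional encodings. For ReLU-type activations, the proof of Proposition 3.4 uses that the lifting layer contains an activation. Purely affine liftings, continuous-time samplers and normalization layers remain to be studied.

## A. Complete Proofs

### A.1. Proof of Proposition 3.4

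1\. We first rewrite the limit model. For $u\in\mathbb R$ and *offsets* $c=(c_1,\dots,c_L)\in(\mathbb R^n)^L$, set
$$
\zeta_0=wu,\qquad \chi_l=\sigma_\infty(\zeta_l),\qquad \zeta_l=W_l\chi_{l-1}+c_l .
$$
Put $U_m=Y_m^\infty$ and $B_l=K_l(0)\in\mathbb R^{n\times n}$. Then $z^\infty_{m,l}=\zeta_l(U_m,c^m)$, where
$$
c_l^m=B_l\,\gamma\big(\chi_{l-1}(U_m,c^m)\big),\qquad U_{m+1}=a_mU_m+h_mA^\intercal\chi_L(U_m,c^m)+\tau_{m+1}\omega_{m+1}.
$$
This recursion is explicit, because $\chi_{l-1}$ depends only on $u,c_1,\dots,c_{l-1}$. All nodes are continuous in $(\theta,\omega)$, so the regular weights form a Borel set.

For $m<M$, the variable $U_m$ has an everywhere positive density, since $\tau_m>0$. Each component of $\zeta_l(\cdot,c)$ is continuous and piecewise affine with finitely many pieces. It therefore vanishes at $U_m$ with positive probability only if it vanishes on an interval. We assume that all entries of $w$ are nonzero, which settles $l=0$.

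If $\kappa_+=\kappa_-=0$, then all $\chi_l$ vanish and nothing remains to be checked.

If $\kappa_+\kappa_-\ne0$, every slope is an entry of $W_lS_{l-1}\cdots W_1S_0w$, where the $S_q$ are diagonal with entries in $\{\kappa_+,\kappa_-\}$. These are finitely many nonzero polynomials in the weights. Almost everywhere none of them vanishes, and then $\theta$ is regular.

From now on exactly one of $\kappa_\pm$ is zero, so that $\sigma_\infty$ does not change sign. Fix $w$ and the $W_l$. By Fubini's theorem it suffices to prove regularity for almost every $\eta=(A,B_1,\dots,B_L)$.

2\. Next, we sort the offsets into finitely many types. Replace $\sigma_\infty$ at each neuron by multiplication with $\kappa_+$ or $\kappa_-$, in all possible ways. The components of $\zeta_0,\dots,\zeta_l$ then give a finite set $\mathcal F_l$ of linear forms in $(u,c_1,\dots,c_l)$.

A form that contains $u$ has a unique root in $u$, which is linear in $c$. The *type* of $c$ records the signs, including zero, of all differences of such roots and of all forms in $\mathcal F_L$ that do not contain $u$.

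For a fixed type, the distinct roots from $\mathcal F_l$ can be listed as
$$
-\infty=u_{l,0}<u_{l,1}(c)<\dots<u_{l,J_l}(c)<u_{l,J_l+1}=\infty ,
$$
where the finite entries are fixed linear functions of $c_1,\dots,c_l$. On the $j$-th interval, every form in $\mathcal F_l$ has a sign determined by the type and $j$. Hence $\zeta_l$ and $\chi_l$ agree there with fixed linear maps $\zeta_{l,j}$ and $\chi_{l,j}$ of $(u,c_1,\dots,c_l)$. Note that $\zeta_{l,j}-c_l$ does not depend on $c_l$.

3\. We now extend the recursion analytically. Prescribe a type for each sampling step, and let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2)$. For *every* $\eta$, define $\tilde p_0=\varphi_{\tau_0}$ and
$$
\begin{aligned}
\tilde c^m_l&=B_l\sum_j\int_{u_{l-1,j}(\tilde c^m)}^{u_{l-1,j+1}(\tilde c^m)}\chi_{l-1,j}(u,\tilde c^m)\,\tilde p_m(u)\,du,\\
\tilde p_{m+1}(y)&=\sum_j\int_{u_{L,j}(\tilde c^m)}^{u_{L,j+1}(\tilde c^m)}\varphi_{\tau_{m+1}}\big(y-a_mu-h_mA^\intercal\chi_{L,j}(u,\tilde c^m)\big)\,\tilde p_m(u)\,du .
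\end{aligned}\tag{A.1}
$$
The second line is used only for $m+1<M$. The linear maps are those of the type prescribed for step $m$. The integrals are oriented, since their endpoints need no longer be in order, so $\tilde p_m$ may change sign. We need three properties of (A.1).

- If the true offsets for $\eta$ have the prescribed types, then $\tilde c^m=c^m$. Indeed, by induction (A.1) is then the true recursion.
- If $A=0$, the second sum telescopes. So $\tilde p_m$ is a centered Gaussian density that does not depend on the $B_l$.
- Each $\tilde c^m_l$ is real analytic in $\eta$ on the whole parameter space.

To prove the last property, unroll $\tilde p_m$ and write each oriented integral as a difference of integrals starting at $-\infty$. Shift every finite upper endpoint to zero. We obtain a finite sum of integrals, over fixed products of half-lines and lines, of an affine function times the exponential of a quadratic polynomial.

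The coefficients of both are polynomials in $\eta$ and the previously defined offsets. For all real parameters the quadratic part is negative definite, since it comes from the joint density of a Gaussian autoregression with positive noise variances. The integrand therefore has a common Gaussian majorant in a complex neighborhood of each real parameter, and the integral is holomorphic there. Induction proves the property.

4\. Suppose that the irregular $\eta$ have positive measure. There are only finitely many types and indices. So we can fix types, indices $m$, $l\ge1$, $i$, $j$, and a set $E$ of positive measure, such that for all $\eta\in E$:

- the true offsets have these types;
- $\chi_{l-1}(\cdot,c^m)\not\equiv0$;
- the $i$-th component of the affine function $\zeta_{l,j}(\cdot,c^m)$ vanishes on an interval, and hence identically.

The real analytic function
$$
\phi(\eta)=\big(\zeta_{l,j}(0,\tilde c^m(\eta))\big)_i
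$$
vanishes on $E$, and therefore everywhere.

Pick a point of $E$ and let $c^*$ be its true offsets at step $m$. None of $\chi_0(\cdot,c^*),\dots,\chi_{l-1}(\cdot,c^*)$ vanishes identically, because otherwise the next offset and all later layers would vanish too. Let $\tilde p$ be the Gaussian density $\tilde p_m$ obtained for $A=0$. Since $\sigma_\infty$ does not change sign,
$$
\bar\chi_q:=\int\chi_q(u,c^*)\,\tilde p(u)\,du\ne0\qquad(0\le q<l).
$$

Now take $A=0$, and choose $B_1,\dots,B_{l-1}$ with $B_q\bar\chi_{q-1}=c_q^*$. Suppose that $\tilde c^m_1,\dots,\tilde c^m_{q-1}$ agree with $c^*$, where $q\le l$. Since $c^*$ has the prescribed type, the sum defining $\tilde c^m_q$ in (A.1) is then the ordinary integral $\bar\chi_{q-1}$. By induction, $\tilde c_q^m=c_q^*$ for $q<l$, and $\tilde c_l^m=B_l\bar\chi_{l-1}$.

Thus $\phi$ equals $(B_l\bar\chi_{l-1})_i$ plus a term independent of $B_l$. This is not constant in $B_l$, which contradicts $\phi\equiv0$. $\square$

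### A.2. Proof of Theorem 3.1(i)

1\. We first prove convergence. Let $\mathsf Z_m=\sum_k\sqrt{\lambda_k}\,g_{m,k}e_k$, where the $g_{m,k}$ are the Fourier coefficients of independent real white noises. Since $\operatorname{tr}Q<\infty$, these fields belong to $\mathcal C=C(\mathbb T^d;L^2(\mathbb P))$.

Run (2.2) on $\mathbb T^d$ with these noises and with continuous Fourier coefficients. Every operation preserves $\mathcal C$ and is continuous in its input and in $\theta$. So all nodes $\mathsf V$ lie in $\mathcal C$, and the law of the output $Y$ is $W_2$-continuous in $\theta$.

Construct the grid noise $Z_m$ from the same $g_{m,k}$ for $|k|_\infty<N/2$, and independently on the remaining grid frequencies. By dominated convergence,
$$
\max_{x\in G_N}\mathbb E|Z_m(x)-\mathsf Z_m(x)|^2\le\sum_{|k|_\infty<N/2}\Big(\sqrt{\lambda_k^N}-\sqrt{\lambda_k}\Big)^2+(1+C)\sum_{|k|_\infty\ge N/2}\lambda_k\to0 .
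$$
The property $\max_{x\in G_N}\mathbb E|V(x)-\mathsf V(x)|^2\to0$ is preserved by pointwise Lipschitz maps. It is also preserved by the Fourier terms, because Riemann sums of elements of $\mathcal C$ converge in $L^2(\mathbb P)$. It therefore holds for the output. Uniform mean square continuity of $Y$ now gives $\mathbb E\|Y^N-Y\|_{L^2}^2\to0$.

2\. Next, we construct a last step that produces $\mu$ exactly. Let $X$ be the continuum state after $M-1$ steps with $F=0$. It is centered Gaussian with covariance a positive multiple of $Q$. With $k^1,\dots,k^d$ the unit vectors, define
$$
\Pi y(x)=\big(y(x),\ \hat y(k^1)e_{k^1}(x),\dots,\hat y(k^d)e_{k^d}(x)\big)\in\mathbb R\times\mathbb C^d .
$$

Write $\hat X(k^j)=\varrho_je^{2\pi i\vartheta_j}$. Then $\vartheta$ is uniform on $\mathbb T^d$ and independent of $\varrho_1$, whose law has no atoms. Choose a jointly Borel function $\Gamma$ such that $\Gamma(\varrho_1,\cdot)$ has law $\mu$. By translation invariance, $X'=\Gamma(\varrho_1,\cdot+\vartheta)$ also has law $\mu$.

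Both $\varrho_1$ and $x+\vartheta$ can be read from $\Pi X(x)$. Hence
$$
X'(x)=a_{M-1}X(x)+h_{M-1}f(\Pi X(x))
$$
for a function $f$ that is square integrable under the law of $\Pi X(x)$. This law does not depend on $x$.

3\. Finally, we approximate this step by an FNO. Since $\sigma$ is not affine, some second difference $\tilde\sigma=\sigma(\cdot+h)-2\sigma+\sigma(\cdot-h)$ is nonzero. It is bounded and Lipschitz, and it tends to zero at $\pm\infty$.

By [8, Theorem 1], networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of every finite Borel measure on a Euclidean space. So $f$ is approximated arbitrarily well by sums $\sum_iA_i\tilde\sigma(\ell_i(\cdot))$ with real affine $\ell_i$. Fix such a sum and put
$$
F_R(t,y)(x)=\sum_iA_i\,\tilde\sigma\big(\ell_i(\Pi y(x))+R(t-t_{M-1})\big).
$$
As $R\to\infty$, $F_R(t_m,y)\to0$ in $L^2$ for $m<M-1$, while $F_R(t_{M-1},\cdot)$ is unchanged.

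If drifts are uniformly Lipschitz on $L^2$ and converge pointwise, then the outputs of (2.2) converge in mean square, by induction and dominated convergence. Thus the output with drift $F_R$ can be made arbitrarily close to $X'+\tau_M\mathsf Z_M$, which has law $\mu*\mathcal N(0,\tau_M^2Q)$.

To obtain the form (2.1), pick $z_*$ with $\sigma'(z_*)\ne0$. The functions
$$
\iota_\epsilon(u)=\frac{\sigma(z_*+\epsilon u)-\sigma(z_*)}{\epsilon\,\sigma'(z_*)}
$$
are uniformly Lipschitz and converge to the identity as $\epsilon\to0$. Two lifting neurons provide $\iota_\epsilon(y(x))$ and $\iota_\epsilon(t)$, up to affine maps. The first Fourier layer computes the terms of $F_R(\iota_\epsilon(t),\iota_\epsilon\circ y)$, and each further layer applies $\iota_\epsilon$ to their sum.

These FNOs are uniformly Lipschitz and converge pointwise to $F_R$ as $\epsilon\to0$. Hence some $\theta$ satisfies the required strict inequality. By the continuity shown in step 1, so do all weights in a neighborhood of it. $\square$
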